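# THE SEARCH COST OF COMPLETE EXPECTED IMPROVEMENT ON THE CRITICAL PLANAR GAUSSIAN MARKOV RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Complete expected improvement (CEI) was designed for problems with too many alternatives to simulate, whose values are linked by a Gaussian Markov random field. Its optimality theory, however, concerns a limit in which every alternative is simulated infinitely often. We determine how many distinct alternatives CEI simulates before it reaches the best one. The $M$ values are drawn from the critical nearest-neighbor field on a square (the planar discrete Gaussian free field), this prior is known, and the noise is Gaussian with a known common variance. The answer is $M^{0.4185\ldots+o(1)}$ in probability, where the exponent equals $(1-q)(1-q^2)$ with $q(1+q)^2=1$. It holds for two CEI procedures, including that of Chen and Ryzhov (2017), and for classic expected improvement. Since a simple multiresolution search selects the best alternative with $M^{o(1)}$ replications, all three procedures are polynomially suboptimal in this model.

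## 1 INTRODUCTION

A discrete simulation optimization problem can have so many alternatives that most will never be simulated. Progress then depends on a statistical model that transfers information between alternatives, together with a rule that uses the model to choose the next replication. Salemi, Nelson, and Staum (2014) proposed a Gaussian Markov random field (GMRF) as the model. Their rule was complete expected improvement (CEI), a refinement of the expected improvement (EI) criterion of Jones, Schonlau, and Welch (1998). Salemi et al. (2019) developed the approach further.

The strongest theoretical support for CEI comes from ranking and selection with independent beliefs. There, classic EI misses the optimal static allocation of Glynn and Juneja (2004), as Ryzhov (2016) showed. The modified CEI (mCEI) procedure of Chen and Ryzhov (2017, 2019) converges to that allocation without tuning; see also Qin, Klabjan, and Russo (2017). Wu and Zhou (2018) and Li and Wan (2026) examine what convergence of an allocation implies about error probabilities. These analyses fix the set of alternatives and let the budget grow. Bull (2011) gives convergence rates for EI on continuous domains, for noise-free functions in a reproducing kernel Hilbert space.

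Chen and Ryzhov (2017) close by asking whether CEI is also optimal in the Gaussian Markov setting for which it was invented. They point out that basic questions about convergence rates in that setting must be answered first. With a fixed set of alternatives and a growing budget, the data eventually overwhelm the prior correlations. We therefore let the lattice grow, and ask how much of it CEI simulates before reaching the best alternative.

We answer this question for the planar GMRF whose four neighbor weights are equal and sum to one. We assume that the values are drawn from this prior and that the noise is Gaussian with a known common variance. Of the $M$ alternatives, CEI simulates $M^{0.4185\ldots+o(1)}$. The upper bound shows that CEI obtains a polynomial saving from the correlations. The lower bound shows that it is far from optimal, because a multiresolution search needs only $M^{o(1)}$ replications. The exponent is the same for mCEI and classic EI, although their limiting allocations differ sharply. To our knowledge, no sharp search exponent has been established for an EI-type method under a GMRF prior.

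The closest mathematical work concerns search on trees. Aldous (1992) analyzes greedy search in a branching random walk. Pemantle (2009), Addario-Berry and Maillard (2020), and Ho and Maillard (2022) prove lower bounds for general algorithms. Like Ho and Maillard, we use the fact that the optimum looks mediocre at intermediate resolutions. Tree algorithms observe intermediate nodes directly and must descend through them. Our procedures observe only individual sites, use the exact posterior, and can cross the lattice in arbitrarily short steps. Much of the proof deals with these differences.

## 2 PRELIMINARIES

The alternatives are the sites of $V=\{1,\dots,N\}^2$, so $M=N^2$. Their values $\mu_x$ form a centered Gaussian vector, and $\mu_x=0$ outside $V$. Given all other values, $\mu_x$ is normal, with mean equal to the average of its four neighbors and variance $\pi/2$. The choice $\pi/2$ only fixes the units. Let $x_*=\arg\max_{x\in V}\mu_x$.

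At time $m=0,1,\dots$ we choose $x^m\in V$ and observe $\mu_{x^m}$ plus independent $\mathcal N(0,\lambda^2)$ noise, where $\lambda\ge0$ is fixed and known. The sigma-algebra $\mathscr F^m$ contains the first $m$ observations and the choices $x^0,\dots,x^m$. A superscript $m$ on $\mathbb E$, $P$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on $\mathscr F^m$. The posterior has means $\theta^m_x$, covariances $\Sigma^m(x,y)$ and standard deviations $\sigma^m_x$. We omit $m$ when it is clear.

Write
$$L=\log N,\qquad K=\log L,\qquad \Delta=\sqrt{KL},\qquad \ell=\lceil L\rceil .$$
Constants $C$ do not depend on $N$, and "whp" means with probability tending to one as $N\to\infty$. Distances are in the maximum norm, and $B(x,r)=\{y\in\mathbb Z^2:|y-x|<r\}$. Inside logarithms, a zero distance or radius is replaced by one. An *$r$-cell* is a square $z+\{0,\dots,r-1\}^2$ with *corner* $z\in r\mathbb Z^2$. A site is *known* at time $m$ if it is outside $V$ or among $x^0,\dots,x^{m-1}$. A ball is *empty* if it contains no known site.

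We use standard random walk facts from Lawler and Limic (2010). Let $a$ be $\pi/2$ times the potential kernel, so that $a(0)=0$ and $a(x)=\log\|x\|_2+\text{const}+O(|x|^{-2})$. Observations add a diagonal matrix to the prior precision. Hence $\Sigma^m$ is the Green function of a continuous-time simple random walk that can be killed only at known sites. If $X$ is the site where the walk from $x$ is killed, optional stopping gives
$$g^m(x,y):=\Sigma^m(x,y)+a(x-y)=E_x\,a(X-y).$$

Suppose that $B(x,\rho)$ is empty and $|y-x|,|y'-x|\le t$. Replacing $y'$ by $x$, using symmetry, and then replacing $y$ by $x$, we obtain
$$g^m(y,y')\le\sigma_x^2+2\log(1+t/\rho)+C,\qquad g^m(y,y')=\sigma_x^2+O(t/\rho)\ \text{ if }t\le\rho/2.\tag{1}$$

Let $A_r(x)$ be the average of $\mu$ under the exit distribution from $B(x,r)$ of simple random walk started at $x$, and let $A_0(x)=\mu_x$. By the maximum principle, the same average of $a(\cdot-y)$ is $\log\max(r,|x-y|)+O(1)$. Thus $\mathrm{Var}^0A_r(x)\le\log(N/r)+C$ for $r\le N$. If $B(x,\rho)$ is empty and both averages are supported within distance $\rho/2$ of $x$, then
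$$\mathrm{Cov}^m(A_r(y),A_t(y'))=\sigma_x^2-\log\max(r,t,|y-y'|)+O(1).\tag{2}$$
For finitely many weights $\nu_x$ that sum to zero,
$$\mathrm{Var}^0\Big(\sum_x\nu_x\mu_x\Big)\le-\sum_{x,y}\nu_x\nu_y\,a(x-y).\tag{3}$$
Indeed, the left side increases with the domain, and by (1) it tends to the right side as the domain exhausts $\mathbb Z^2$.

If $B(x,r)$ is empty, the Markov property makes $\mu_x-A_r(x)$ centered and independent of $A_r(x)$ under $P^m$, with variance $\log r+O(1)$. Therefore
$$\theta^m_x=\mathbb E^mA_r(x),\qquad \sigma_x^2=\mathrm{Var}^mA_r(x)+\log r+O(1).\tag{4}$$
If $x\in V$, $R\le N$, and $B(x,R)$ contains no simulated site, then $\theta^m$ is harmonic on $B(x,R)\cap V$. It extends harmonically to the ball by odd reflection, so the gradient estimate gives
$$|\theta^m_y-\theta^m_x|\le C\,|y-x|\,R^{-1}\max_z|\theta^m_z|.\tag{5}$$

We also use two published results.

- **The maximum** (Bramson and Zeitouni 2012). The variables $\mu_{x_*}-2L+\frac34K$ are tight.
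- **The Beurling estimate** (Kesten 1987). Suppose that a set contains a lattice path from $p$ to distance $R$. Simple random walk started within distance $r$ of $p$ reaches distance $R$ before hitting the set with probability at most $C\sqrt{r/R}$.

Finally, $\theta^m_x$ is a martingale with conditionally Gaussian increments. It can therefore be represented as a Brownian motion evaluated at the times $(\sigma^0_x)^2-(\sigma^m_x)^2$.

## 3 ALGORITHMS AND MAIN RESULTS

Section 3.1 defines the procedures, and Section 3.2 states the results. Sections 3.3–3.7 contain the proofs.

### 3.1 Expected Improvement Procedures

The *leader* $\hat x^m$ is the previously simulated alternative with the largest posterior mean. Call that mean $b^m$, with $b^0=-\infty$. When $b^m>0$, the maximum principle shows that it is the largest posterior mean on all of $V$.

The EI criterion is $\mathbb E^m(\mu_x-b^m)^+$, and the CEI criterion is $\mathbb E^m(\mu_x-\mu_{\hat x^m})^+$. Both have the form
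$$v_x=s_xf(-z_x),\qquad z_x=(b^m-\theta_x)/s_x,\qquad f(z)=z\Phi(z)+\phi(z),$$
with $v_x=0$ if $s_x=0$. For EI, $s_x=\sigma_x$. For CEI, $s_x^2=\mathrm{Var}^m(\mu_x-\mu_{\hat x})$. An unsimulated $x\in V$ has $s_x^2\ge\pi/2$. A Green function satisfies $0\le\Sigma^m(x,\hat x)\le\sigma_{\hat x}^2$, so
$$|s_x^2-\sigma_x^2|\le\sigma_{\hat x}^2\le\lambda^2.\tag{6}$$
The criterion is jointly convex in $(\theta_x,s_x)$, and $\phi(z)/\Phi(-z)\le1+z^+$. For $s_x>0$, its tangent plane gives
$$\theta_y-\theta_x>(1+z_x^+)(s_x-s_y)^+\quad\Longrightarrow\quad v_y>v_x.\tag{7}$$

---

**Step 0:** Run any initial design with at least one replication, and at most a fixed power of $\log N$ replications.

**Step 1:** Repeat one of the following rules, updating the posterior after each replication. Here $n_x$ counts the replications of $x$ so far.

- **EI:** Simulate a maximizer of the EI criterion.
- **mCEI:** If $n_{\hat x}^2<\sum_{x\ne\hat x}n_x^2$, simulate the leader. Otherwise, simulate a maximizer of the CEI criterion.
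- **Paired CEI:** Identify the leader and a maximizer of the CEI criterion. Simulate the maximizer, and then that leader.

Figure 1: The three procedures.

---

The mCEI rule is that of Chen and Ryzhov (2017), applied to the GMRF posterior. Paired CEI follows the sampling pattern of Salemi et al. (2019), with known parameters and a leader chosen by posterior mean. We first adapt the consistency argument of Chen and Ryzhov (2017).

**Theorem 1** For fixed $N$, each procedure in Figure 1 almost surely simulates every alternative.

*Proof.* All posterior means converge. Those of alternatives simulated infinitely often converge to the true values, which are distinct. If mCEI stopped consulting its criterion, it would eventually simulate a single leader forever, and its test would then fail. Thus every procedure consults its criterion infinitely often.

When mCEI does so, $n_{\hat x}^2\ge m-n_{\hat x}$, and hence
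$$n_{\hat x}\ge\sqrt{m/2}.\tag{8}$$
Paired CEI simulates its leader in every round. For both CEI rules, then, $\sigma_{\hat x}\to0$ along the times at which the criterion is consulted. Under all three rules the maximizer is eventually an alternative that is simulated infinitely often, so $\max_xv_x\to0$ along these times. An alternative that is never simulated would have $v_x$ bounded away from zero. □

### 3.2 Main Results and Proof Outline

Let $T$ be the number of distinct alternatives simulated up to and including the first replication of $x_*$. Define
$$\alpha=\max_{0\le p\le1}\,(1-p^2)\Big(2-\frac{2}{(1+p)^2}\Big).\tag{9}$$
The derivative of this expression is $4/(1+p)^2-4p$. The maximum is therefore attained at the root $q=0.4655\ldots$ of $q(1+q)^2=1$, and
$$\alpha=2(1-q)(1-q^2)=0.8371\ldots.$$

Both theorems hold in the model of Section 2, for every fixed $\lambda\ge0$ and each procedure in Figure 1.

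**Theorem 2** (Lower bound.) For every $\eta>0$, $P(T\le N^{\alpha-\eta})\to0$. In particular, after at most $N^{\alpha-\eta}$ replications, the probability that the leader is the best alternative tends to zero.

**Theorem 3** (Upper bound.) For every $\eta>0$, $P(T\le N^{\alpha+\eta})\to1$.

Thus $\log T/\log M\to\alpha/2=0.4185\ldots$ in probability. Noise-free EI never repeats an evaluation, so this is also the exponent of its total number of evaluations. When $\lambda>0$, Theorem 3 does not bound repeated replications.

The following heuristic explains (9). Once $b^m$ is near $2L$, a site with variance $p^2L$ is preferred to untouched territory if its mean exceeds $2(1-p)L$. The expression in (9) is the exponent of the number of cells of side $N^{p^2}$ whose average is that high (compare Daviaud 2006). After entering a region, the procedure tends to work through these cells before it tries another region.

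The proof has two main components. Lemma 6 shows that a replication in open territory has a substantial chance of creating a lasting competitor to all similar replications. Such replications are consequently rare. Lemma 7 shows that the procedure cannot enter a new region without making one.

### 3.3 Estimates for the Field

**Lemma 1** Under any Gaussian prior and any sampling rule, let $X$ be a linear functional of $\mu$ with prior variance $O(L)$. Then
$$P\big(|X-\mathbb E^mX|>t\sqrt{1+\mathrm{Var}^mX}\ \text{ for some }m\big)\le CLe^{-t^2/8}.$$

*Proof.* For an integer $i\ge1$, stop at the first time that $\mathrm{Var}^mX\le i$. By the Gaussian tail bound and Doob's exponential inequality, $X$ and all its later posterior means are within $t\sqrt i/2$ of the posterior mean at that time, except with probability $4e^{-t^2/8}$. Sum over the $O(L)$ relevant values of $i$. □

Time $m$ is a *first visit* if $x^m$ has not been simulated before. For a first visit, let $d_m$ be the distance from $x^m$ to the nearest known site, and choose one such site as the *parent* of $x^m$. Following parents gives a chain of *ancestors* that ends outside $V$. Write
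$$s_m=s^m_{x^m},\qquad z_m=z^m_{x^m},\qquad w_m=(\sigma^m_{x^m})^2-\log d_m .$$
By (4), $w_m\ge-C$. Up to $O(1)$, it is the variance that $x^m$ shares with its surroundings.

**Lemma 2** Let $1\le r\le N$.

(a) If a ball of radius $R$ contains $\ell$ known sites at mutual distances at least $r$, then $\sigma_y^2\le2\log R-\log r+C$ throughout the ball.

(b) Let $m$ be a first visit. Suppose that $x^m$, and each of its ancestors in $V$ within distance $L^2r$ of it, is at distance less than $2r$ from its own parent. Then $(\sigma^m_y)^2\le\log r+CK$ whenever $|y-x^m|\le L^4r$.

*Proof.* Posterior variances are the same as if the design had been fixed in advance. For (a), estimate $\mu_y$ by averaging one observation from each of the $\ell$ sites, using zero outside $V$. By (3), the mean squared error is at most $2\log R-(1-1/\ell)\log r+C$.

In (b), the chain either leaves $V$ within distance $2L^2r$, or travels beyond distance $L^2r$ in steps shorter than $2r$. Either way, $B(x^m,3L^2r)$ contains $\ell$ known sites at mutual distances at least $r$. Apply (a) with $R=2L^4r$. □

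A set is *star-connected* if it is connected when diagonal neighbors are allowed. Part (d) of the next lemma uses exploration of level sets, in the spirit of Ding and Li (2018) and Aru, Papon, and Powell (2023).

**Lemma 3** There is an event $\Omega$, holding whp, on which the following are true for all times, all sites within distance $3N$ of $V$, and all radii in $[0,N]$.

(a) $|\mu_x|\le2L+K$ and $|\theta^m_x|\le2L+K$.

(b) $|A_r(x)-A_t(y)|^2\le CL\big(1+\log\max(r,t,|x-y|)-\log\min(r,t)\big)$.

(c) $|A_r(x)-\mathbb E^mA_r(x)|^2\le CL\big(1+\mathrm{Var}^mA_r(x)\big)$.

(d) Let $h$ and $r\ge1$ be integers. If $p$ belongs to a star-connected subset of $\{\mu\le h\}$ that reaches distance $2Lr$ from $p$, then $A_r(p)\le h+C\Delta$. The same holds for $-\mu$.

*Proof.* For (a), apply Doob's inequality to $\sum_{x\in V}\mathbb E^me^{\pm2\mu_x}$, whose mean is at most $CN^4$, and use Jensen's inequality. Parts (b) and (c) follow from (3), Lemma 1, and a union bound over polynomially many averages.

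For (d), we may assume that $|h|\le3L$. Suppose first that $B(p,2Lr)\subset V$. Let $\mathcal S$ consist of the star-component of $p$ in $\{\mu\le h\}\cap V$, together with all its neighbors, including diagonal ones. The event $\{\mathcal S=S\}$ depends only on the values in $S$. Conditioning on $\mathcal S$ and its values is therefore ordinary Gaussian conditioning.

By (b) with zero radii, $\mu\le h+C\sqrt L$ on $\mathcal S$. By the Beurling estimate, a walk started within distance $r$ of $p$ hits $\mathcal S$ before leaving $V$ with probability $1-O(L^{-1/2})$. Using (a), the conditional mean of $A_r(p)$ is at most $h+C\sqrt L$.

The set $\mathcal S$ contains $\ell$ sites in $B(p,2Lr)$ at mutual distances at least $r$. Comparing $A_r(p)$ with their average in (3) shows that its conditional variance is $O(K)$. It thus exceeds its conditional mean by $C\Delta$ with probability at most $N^{-10}$. Take a union bound over $p,r,h$.

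If $B(p,2Lr)\not\subset V$, put $t=\lfloor\mathrm{dist}(p,V^c)/(2L)\rfloor$. Then $A_t(p)\le h+C\Delta$, by the case just proved or trivially if $t=0$. Comparing with averages supported outside $V$, part (b) shows that $A_t(p)$ and $A_r(p)$ are both $O(\Delta)$. This proves (d). □

By (c), $b^m$ is within $C\sqrt L$ of the best true value simulated so far. Hence, on $\Omega$,
$$b^m\le b^j+C\sqrt L\qquad\text{for }m\le j.\tag{10}$$

**Lemma 4** Let $\rho_i=\lfloor Ne^{-i\sqrt L}\rfloor$ for $1\le i\le9$. Whp, $x=x_*$ has the following properties.

(a) $\mathrm{dist}(x,V^c)\ge N/L^3$, and $A_r(x)\ge2\log(N/r)-C\Delta$ for every power of two $r\le N$.

(b) For some $\rho\in\{\rho_1,\dots,\rho_9\}$ and all $m$ at which $B(x,\rho)$ is empty,
$$\mu_x-A_\rho(x)\ge2\log\rho+K^2,\qquad A_\rho(x)-\theta^m_x\ge\tfrac32\mathrm{Var}^mA_\rho(x)-CK.\tag{11}$$

(c) Every first visit after the initial design, up to and including that of $x$, has $z_m\le2\sqrt L+K^2$.

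*Proof.* Whp, $\mu_{x_*}\ge2L-K$. Let $\widetilde P_x$ have density proportional to $e^{2\mu_x}$ with respect to $P$. For any events $F_x$,
$$P(F_{x_*})\le o(1)+CL^2N^{-2}\sum_{x\in V}\widetilde P_x(F_x).\tag{12}$$
This excludes the $O(N^2/L^3)$ sites near the boundary. For the remaining sites, it excludes events whose $\widetilde P_x$-probability is uniformly $o(L^{-2})$.

The tilt shifts the posterior mean of a linear functional $X$ by $2\mathrm{Cov}^m(X,\mu_x)$ and leaves covariances unchanged. The tilted mean of $A_r(x)$ is at least $2\log(N/r)-CK$, which gives (a).

Under $\widetilde P_x$, the variables $\zeta_i=\mu_x-A_{\rho_i}(x)-2\log\rho_i$, read from $i=9$ down to $i=1$, have independent Gaussian increments. These increments, and $\zeta_9$ itself, have variance at least $\sqrt L/2$. The probability that all nine variables lie in $[-K^2,K^2]$ is at most $(CK^2L^{-1/4})^9=o(L^{-2})$.

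We next exclude large negative values. A union bound under $P$ shows that whp $A_{\rho_i}(z)\le2\log(N/\rho_i)+K$ at every corner $z$ of a $\rho_i$-cell meeting $V$. For the cell containing $x$, (2) shows that $A_{\rho_i}(x)-A_{\rho_i}(z)$ has bounded mean and variance under $\widetilde P_x$. By (12), this difference is whp at most $K$ at $x=x_*$. So every $\zeta_i\ge-3K$, and some $\zeta_i$ exceeds $K^2$.

Now apply Lemma 1 under $\widetilde P_x$, with $t=C\sqrt K$, to $\mu_x$ and to each $A_{\rho_i}(x)$. When $B(x,\rho)$ is empty, $w:=\mathrm{Var}^mA_\rho(x)$ equals $\mathrm{Cov}^m(A_\rho(x),\mu_x)$. Thus
$$A_\rho(x)-\theta^m_x\ge2w-C\sqrt{K(1+w)}\ge\tfrac32w-CK,$$
which completes (b).

Likewise, $\mu_x-\theta^m_x\le2\sigma_x^2+C\sqrt{K(1+\sigma_x^2)}$ at all times. On $\Omega$ we have $b^m\le\mu_{x_*}+2K$. Hence $z_{x_*}\le\bar z:=2\sqrt L+CK$ while $x_*$ is unsimulated. A first visit after the initial design maximizes the criterion, so $2\sqrt Lf(-z_m)\ge f(-\bar z)$. Since $f(-z-1)\le e^{-z}f(-z)$ for $z\ge0$, we get $z_m\le\bar z+1$. □

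### 3.4 Replications in Open Territory Are Rare

From now on, all counts include only times at which $\max_x|\theta^m_x|\le3L$. On $\Omega$ this is no restriction.

We use the following counting principle. Suppose that certain times are sorted into $H$ bins, with the membership and bin of time $m$ determined by $\mathscr F^m$. If each such $m$ is the last time in its bin with conditional probability at least $p_m$, then
$$\mathbb E\sum_mp_m\le H.\tag{13}$$

Call a first visit *exceptional* if it belongs to the initial design, or $z_m\le K^{3/4}$, or the criterion is CEI and $\sigma_{\hat x}^2>L^{-2}$. Call it *ordinary* otherwise. At an ordinary visit, $x^m$ maximizes $v_x$ over $V$, and $|s_x^2-\sigma_x^2|\le L^{-2}$ for all $x$.

**Lemma 5** The expected number of exceptional visits is at most $\exp(CK^{3/2})$.

*Proof.* Suppose that $z_m\le K^{3/4}$, and put $y=x^m$. Since $\sigma_y^2\ge\pi/2$, the next update of $\theta_y$ has standard deviation at least $s_m/C$. Thus $\theta^{m+1}_y\ge b^m+2$ with probability at least $\exp(-CK^{3/2})$. The remaining variance is at most $\lambda^2$. By the Brownian representation, with probability at least $1/C$ the mean never subsequently falls by one. In that case $b^j>b^m+1$ for all $j>m$. Apply (13), binning $b^m$ into unit intervals.

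It remains to count visits with $\sigma_{\hat x}^2>L^{-2}$. Under mCEI, (8) confines them to $m\le CL^4$.

Under paired CEI, such a round changes the leader's mean by a centered Gaussian variable with standard deviation at least $L^{-2}/C$. With probability at least $1/3$, the mean rises by $2L^{-3}$. With further probability at least $L^{-3}/C$, it never subsequently falls by $L^{-3}$. Apply (13) with intervals of length $L^{-3}$. □

The next lemma is the central estimate. Its truncated second moment calculation follows Berestycki (2017).

**Lemma 6** Fix $\kappa\in(0,2)$ and $c\in(\kappa^2/2,2)$. Let $\mathcal M$ be either of the following sets.

(i) The ordinary visits with $d_m\ge L^{10}$ and $1+z_m^+\le\kappa s_m$.

(ii) The ordinary visits, among the first $n$ first visits, with $d_m\ge N^{1-2\varepsilon}$ and $1+z_m^+\le\kappa(s_m+\sqrt{\log r}-1)$. Here $\varepsilon\in(0,1/10)$ is fixed, $r=\lceil N^{q^2}\rceil$, and $n(r/N)^{2-c}\le N^{-5\varepsilon}$.

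Then $\mathbb E\sum_{m\in\mathcal M}e^{-cw_m}\le L^C$.

*Proof.* Bin each visit according to the posterior mean and variance of the chosen site, using a grid of mesh $L^{-2}$. There are $O(L^6)$ bins. By (13), it suffices to show that $m\in\mathcal M$ is the last in its bin with conditional probability at least $L^{-C}e^{-cw_m}$.

Condition on $\mathscr F^m$. Put $x=x^m$, $d=d_m$ and $U=B(x,d/L^5)$. By (1) and (5), every $y\in U$ has posterior mean and variance within $L^{-2}$ of those of $x$. By (2) and (4), $\Sigma^m(x,y)\ge5K-C\ge1$. Hence $u^j_y:=(\sigma^m_y)^2-(\sigma^j_y)^2$ is at least $1/(2L)$ for all $j>m$.

*Constructing a competitor.* Choose $\kappa<\gamma<\gamma'$ with $\gamma\gamma'-\gamma^2/2\le c$, and write $\omega_t=(\sigma^m_x)^2-\log t$. For $y\in U$, let $G_y$ be the event that
$$\theta^j_y\ge\theta^m_y+\kappa u^j_y+1/L\qquad\text{for all }j>m,\tag{14}$$
$$A_t(y)-\theta^m_y\le\gamma'\omega_t+C_1K\qquad\text{for all powers of two }t\le d/4.\tag{15}$$
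Define
$$e_y=\exp\big(\gamma(\mu_y-\theta^m_y)-\gamma^2(\sigma^m_y)^2/2\big),\qquad Z=|U|^{-1}\sum_{y\in U}e_y1_{G_y}.$$

Under the measure with density $e_y$, we have $\theta^j_y-\theta^m_y=\gamma u^j_y+\beta(u^j_y)$ for a standard Brownian motion $\beta$. The process $\beta(u)+(\gamma-\kappa)u$ exceeds $2/L$ at $u=1/(2L)$ with probability at least $1/3$. It then stays above $1/L$ forever with probability at least $1-e^{-2(\gamma-\kappa)/L}$.

Under the same measure, (2) shows that the left side of (15) has mean $\gamma\omega_t+O(1)$ and variance $\omega_t+O(1)$. For large $C_1$, a Chernoff bound with parameter $2(\gamma'-\gamma)$ shows that (15) fails with probability at most $L^{-3}$. It follows that $\mathbb E^mZ\ge L^{-2}$.

For $y,y'\in U$, let $t$ be the least power of two with $t\ge\max(1,|y-y'|)$. By (2), the variance of $A_t(y)$ and the three pairwise covariances of $\mu_y,\mu_{y'},A_t(y)$ all equal $\omega_t+O(1)$. By (15),
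$$1_{G_y}\le\exp\big(\gamma(\gamma'\omega_t+C_1K-A_t(y)+\theta^m_y)\big).$$
Evaluating the resulting Gaussian exponential moment gives
$$\mathbb E^m[e_ye_{y'}1_{G_y}]\le L^Ce^{(\gamma\gamma'-\gamma^2/2)\omega_t}\le L^Ce^{cw_m}(d/t)^c .$$
Since $c<2$, the pairs at distance at most $R\ge1$ contribute at most
$$L^Ce^{cw_m}(R/d)^{2-c}\tag{16}$$
to $\mathbb E^mZ^2$. In particular, $\mathbb E^mZ^2\le L^Ce^{cw_m}$.

In case (i), put $Z'=Z$. In case (ii), split $Z=\sum_QZ_Q$ over $r$-cells. Obtain $Z'$ by deleting every cell that comes within distance $r$ of one of the first $n$ distinct simulated sites. At most $Cn$ cells are deleted. However they are chosen, Cauchy–Schwarz bounds the deleted mass by $(Cn\sum_QZ_Q^2)^{1/2}$. Using (16) and $e^{w_m}\le CN/d$, we get
$$\mathbb E^m(Z-Z')\le\big(L^CnN^{4\varepsilon}(r/N)^{2-c}\big)^{1/2}\le L^CN^{-\varepsilon/2}.$$
In both cases, therefore,
$$P^m(Z'>0)\ge\frac{(\mathbb E^mZ')^2}{\mathbb E^mZ^2}\ge L^{-C}e^{-cw_m}.$$

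*The competitor closes the bin.* On $\{Z'>0\}$, take a site $y$ that contributes to $Z'$. Suppose that a later $j\in\mathcal M$ falls in the bin of $m$. Then $s_j^2-(s^j_y)^2\le u^j_y+4L^{-2}$, and (14) gives
$$\theta^j_y-\theta^j_{x^j}\ge\kappa u^j_y+L^{-1}-2L^{-2}>\kappa(s_j+s^j_y)(s_j-s^j_y)^+ .$$
In case (ii), $B(y,r)$ is still empty, so $s^j_y\ge\sqrt{\log r}-1$ by (4). In both cases, then, $\kappa(s_j+s^j_y)\ge1+z_j^+$. By (7), $y$ has a strictly larger criterion than $x^j$, a contradiction. □

### 3.5 Entering a New Region

Let $\tau(x,\rho)$ be the first $m$ with $x^m\in B(x,L\rho)$.

**Lemma 7** Fix $\varepsilon\in(0,1)$. On $\Omega$, the following holds for large $N$. Suppose that $N^\varepsilon\le\rho\le N/L^2$, $B(x,\rho)\subset V$, and $\tau=\tau(x,\rho)<\infty$. Then some first visit $m\le\tau$ with $|x^m-x|<5L\rho$ is either exceptional or satisfies
$$d_m\ge\rho N^{-\varepsilon},\qquad w_m\le\mathrm{Var}^mA_\rho(x)+CK.\tag{17}$$

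*Proof.* Put $R=L\rho$, and consider only first visits up to time $\tau$. At these times $B(x,\rho)$ is empty. If a visit in $B(x,5R)$ has $d_m\ge R/L^3$, then (17) follows from (1) and (4). Assume from now on that every visit in $B(x,5R)$ has $d_m<R/L^3$.

*A low barrier.* Let $h=\lceil A_\rho(x)+C_2\Delta\rceil$, with $C_2$ large. No star-connected subset of $\{\mu>h\}$ crosses the annulus $\{2R\le|\cdot-x|\le3R\}$. Otherwise, Lemma 3(d) for $-\mu$, with radius $\lfloor\rho/5\rfloor$, would contradict Lemma 3(b). By planar duality, the annulus contains a lattice circuit in $\{\mu\le h\}$ that surrounds $B(x,R)$.

Follow the parents of $x^\tau$ until the chain leaves $V\cap B(x,4R)$. There are two cases.

- If it reaches a site outside $V$, call that site $p$. Lemma 3(b) gives $A_\rho(x)=O(\Delta)$, so $h\ge0$ and $V^c\subset\{\mu\le h\}$.
- Otherwise, a segment joining some site to its parent meets the circuit. Let $p$ be a site of the circuit nearest to the intersection.

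In both cases $|p-x|\le4R+R/L^3$, and $p$ lies in a connected subset of $\{\mu\le h\}$ that reaches distance $R$ from it. Moreover, some first visit $j$ in $B(x,4R)$ has $|x^j-p|\le2d_j$.

*A well-informed visit near the barrier.* Call a power of two $r$ *marked* if some first visit has $d_m\ge r$ and $|x^m-p|\le L^2r$. The power of two in $(d_j/2,d_j]$ is marked. The larger power of two in $[R/L^3,2R/L^3)$ is not. Hence there is a marked $r<R/L^3$ such that $2r$ is unmarked.

Let $m$ witness that $r$ is marked, and put $y=x^m$. Since $2r$ is unmarked, Lemma 2(b) applies at scale $r$. By our standing assumption, it also applies at scale $R/L^3$. At time $m$, therefore,
$$\sigma_y^2\le\log r+CK,\qquad\sigma_x^2\le\log\rho+CK.$$
In particular, $w_m\le CK$. By (4) and Lemma 3(b)–(d),
$$\theta_y\le A_r(y)+C\Delta\le A_r(p)+C\Delta\le h+C\Delta\le\theta_x+C\Delta,\tag{18}$$
where $C$ increases from one bound to the next.

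*Comparison with the center.* If $\sigma_y^2\ge\sigma_x^2-\varepsilon L/2$, then $\log d_m\ge\log\rho-\varepsilon L/2-CK$, and (17) holds.

Otherwise, (6) gives $s_y\le(1-\varepsilon/8)s_x$ and $s_x\ge\sqrt{\varepsilon L/3}$. Suppose that $m$ is ordinary. Then $v_y\ge v_x$, which forces $z_x\ge z_y>K^{3/4}$. By (18),
$$z_xs_x-C\Delta\le z_ys_y\le(1-\varepsilon/8)z_xs_x.$$
Hence $z_x\le C\varepsilon^{-3/2}\sqrt K$, a contradiction for large $N$. So $m$ is exceptional. □

### 3.6 Proof of Theorem 2

We may assume that $\eta<\alpha$. Let $n=\lfloor N^{\alpha-\eta}\rfloor$. Note that $2/(1+q)^2=2q<1$. Choose $\kappa>2/(1+q)$ and $c\in(\kappa^2/2,1)$ such that
$$(1-q^2)(2-c)>\alpha-\eta/2.$$
Then choose $0<\varepsilon<\eta/10$ with $\kappa(\sqrt{1-2\varepsilon}+q)>2$. These parameters satisfy the conditions of Lemma 6(ii). Let $\mathcal M$ be the corresponding set, and let $\mathcal E$ be the set of exceptional visits.

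Suppose that $T\le n$ and that the conclusions of Lemmas 3 and 4 hold. Take $\rho$ from Lemma 4(b), and apply Lemma 7 at $x_*$. If the resulting visit $m$ is ordinary, then $d_m\ge N^{1-2\varepsilon}$, $s_m^2\ge(1-2\varepsilon)L-C$, and $z_m\le2\sqrt L+K^2$. Thus $m\in\mathcal M\cup\mathcal E$.

Moreover, $x_*$ satisfies (11) at time $m$. It also belongs to the $\mathscr F^m$-measurable set $\mathcal X_{m,\rho}$ of sites $x$ such that

- $|x-x^m|<5L\rho$ and $B(x,\rho)$ is empty;
- $\mathrm{Var}^mA_\rho(x)\ge w_m-CK$, if $m\in\mathcal M$.

For $x\in\mathcal X_{m,\rho}$, the two events in (11) are independent under $P^m$. Chernoff bounds with parameters $2$ and $1$ show that their joint probability is at most
$$C\rho^{-2}e^{-2K^2}\cdot L^C\exp\big(-\mathrm{Var}^mA_\rho(x)\big).$$
There are nine values of $\rho$, and $|\mathcal X_{m,\rho}|\le CL^2\rho^2$. Summing over $x$, $\rho$ and $m$, and using Lemmas 5 and 6, we obtain
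$$P(T\le n)\le o(1)+L^Ce^{-2K^2}\,\mathbb E\Big[|\mathcal E|+\sum_{m\in\mathcal M}e^{-cw_m}\Big]\longrightarrow0 .$$
The leader is always a simulated alternative, which gives the second assertion. □

### 3.7 Proof of Theorem 3

Fix a small $\delta>0$, and then a much smaller $\varepsilon=1/J$, with $J$ an integer. The constants in the terms $C\sqrt\varepsilon L$ below do not depend on $\delta$ or $\varepsilon$. For $1\le j\le J$, let $r_j$ be the largest power of two not exceeding $N^{1-j\varepsilon}$. Pathwise statements are made on the events of Lemmas 3 and 4.

Call a first visit *settled* if $w_m\le5\varepsilon L$. Sites first visited with $d_m\ge r$ are at mutual distances at least $r$. Lemma 2(a) therefore has the following consequence.

(S) In a ball of radius at most $6N^{2\varepsilon}r$, all but the earliest $\ell$ first visits with $d_m\ge r$ occur when $\sigma_y^2\le\log r+5\varepsilon L$ throughout the ball. In particular, these visits are settled.

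*Step 1: It suffices to count settled visits.* Among the $T$ first visits up to that of $x_*$, let $S$ be the number that are settled, and let $T_j$ be the number with $d_m\ge r_j$. Then $T_1\le CN^{2\varepsilon}$ and $T_J=T$.

Consider a visit with $r_{j+1}\le d_m<r_j$. If none of its ancestors within distance $L^2r_j$ is counted by $T_j$, Lemma 2(b) shows that it is settled. Otherwise, it lies in one of $T_j$ balls of radius $2L^2r_j$, and (S) applies to these balls with $r=r_{j+1}$. Thus $T_{j+1}\le(\ell+1)T_j+S$, and
$$T\le L^C(N^{2\varepsilon}+S).\tag{19}$$

*Step 2: Few promising cells are reached.* For $j\le J-2$ and each $r_j$-cell $Q$ meeting $V$, fix a site $x_Q$ with $B(x_Q,r_j)\subset V$ and $Q\subset B(x_Q,3r_j)$. We say that $Q$ is reached at time $\tau_Q=\tau(x_Q,r_j)$. Every larger cell containing $Q$ has been reached by that time.

Call $Q$ *promising* if $\tau_Q<\infty$ and, at time $\tau_Q$,
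$$\theta_{x_Q}+2\sigma_{x_Q}^2>b+\delta L.\tag{20}$$
Let $\mathcal A_j$ consist of the promising $r_j$-cells whose containing cells at levels $1,\dots,j-1$ are all promising. We claim that whp
$$|\mathcal A_j|\le N^{12\varepsilon}\qquad\text{for all }j\le J-2.\tag{21}$$

Clearly $|\mathcal A_1|\le CN^{2\varepsilon}$. For $j\ge2$, Lemma 7 assigns to each $Q\in\mathcal A_j$ a first visit $m\le\tau_Q$, and each visit serves at most $CL^2$ cells. An ordinary assigned visit has $d_m\ge r:=r_jN^{-\varepsilon}$.

Apply (S) to balls of radius $3r_{j-1}$ around the corners of the cells in $\mathcal A_{j-1}$. Apart from at most $\ell|\mathcal A_{j-1}|$ visits, every ordinary assigned visit is settled and occurs when both $y=x^m$ and $x=x_Q$ have variance at most $\log r+5\varepsilon L$.

For such a visit, (4) and Lemma 3(b)–(c) give $|\theta^m_y-\theta^{\tau_Q}_x|\le C\sqrt\varepsilon L$. Also, $(\sigma^m_y)^2\ge\log r-C\ge(\sigma^{\tau_Q}_x)^2-6\varepsilon L$. By (10) and (20),
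$$b^m-\theta^m_y\le2(\sigma^m_y)^2-\delta L+C\sqrt\varepsilon L\le2(\sigma^m_y)^2-\delta L/2 .$$
Since $r\ge N^\varepsilon/2$, the visit belongs to the set in Lemma 6(i) with $\kappa=2-\delta/4$.

By that lemma and Markov's inequality, whp this set contains at most $N^{11\varepsilon}$ settled visits. Lemma 5 gives the same bound for the exceptional visits. Hence
$$|\mathcal A_j|\le CL^2\big(\ell|\mathcal A_{j-1}|+2N^{11\varepsilon}\big),$$
which proves (21).

*Step 3: The work inside the other cells.* Let $\mathcal C_1$ contain all $r_1$-cells meeting $V$. For $2\le j\le J-2$, let $\mathcal C_j$ contain the $r_j$-cells that meet $V$ and lie inside members of $\mathcal A_{j-1}$. By (21), $|\mathcal C_j|\le N^{15\varepsilon}$.

The cells of $\mathcal A_{J-2}$ contain at most $N^{16\varepsilon}$ sites. Every other simulated site lies in a cell $Q\in\mathcal C_j$, for some $j$, that has been reached and is not promising. Each such cell contains at most one visit with $d_m\ge r_j$.

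Consider an ordinary settled visit in $Q$, no later than that of $x_*$, with $d_m<r_j$. Let $r$ be the power of two in $(d_m/2,d_m]$, and let $y$ be the corner of the $r$-cell containing $x^m$. Distinct visits give distinct pairs $(r,y)$. By (4), Lemma 3(b)–(c), and Lemma 4(c),
$$A_r(y)\ge\theta^m_{x^m}-C\sqrt\varepsilon L\ge b^m-2\sqrt{L\log r}-C\sqrt\varepsilon L.$$
Put $x=x_Q$ and $\tau=\tau_Q\le m$. Define $t$ and $p\in[0,1]$ by $(\sigma^\tau_x)^2=tL$ and $\log r=p^2L$. Since (20) fails, (10) gives
$$A_r(y)-\theta^\tau_x\ge(2t-2p-2\delta)L.\tag{22}$$

We count the pairs that satisfy (22), conditionally on $\mathscr F^\tau$. By (5), $A_r(y)$ has mean $\theta^\tau_x+O(1)$. By (1), its variance is at most $(t-p^2)L+C$. By (4), the number of corners $y\in Q$ is $(r_j/r)^2\le CN^{2(t-p^2)}$. A Chernoff bound with parameter $k=2/(1+p)$ shows that, for each $r$, the expected count is at most $CN^\xi$, where
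$$\xi=(t-p^2)(2+k^2/2)-k(2t-2p-2\delta).$$
The coefficient of $t$ is $(2-k)^2/2\ge0$, and $t\le1+C/L$. Since $2(1-p)=k(1-p^2)$, we obtain
$$\xi\le(1-p^2)(2-k^2/2)+4\delta+C/L\le\alpha+4\delta+C/L .$$

Whether $Q$ is among the first $N^{15\varepsilon}$ members of $\mathcal C_j$ to be reached, with ties broken in a fixed order, is determined by $\mathscr F^{\tau_Q}$. We may therefore sum the conditional bound over these cells, over $j$, and over the $O(L)$ values of $r$. By (21), whp these cells include all members of $\mathcal C_j$ that are ever reached.

Markov's inequality now gives $S\le N^{\alpha+4\delta+17\varepsilon}$ whp. By (19), $T\le N^{\alpha+5\delta}$ whp. Since $\delta$ is arbitrary, the theorem follows. □

## 4 A BENCHMARK

To interpret Theorem 2, we check that the problem itself does not require a polynomial budget. The following beam search is in the spirit of the tree algorithms cited in Section 1 and the multiresolution approach of Salemi et al. (2019). We make no claim that it is optimal.

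Begin with all $r$-cells meeting $V$, where $r$ is the largest power of two not exceeding $N$. While $r\ge2$, score each active cell as follows. If its corner is $z$, draw $\lceil L^6\rceil$ sites independently from the distribution defining $A_r(z)$. Simulate each drawn site once, using zero outside $V$, and average the results. Keep the $W$ highest-scoring cells, split them into quarters, and discard the quarters that miss $V$. When $r=1$, simulate each active site $\lceil L^6\rceil$ times and select the one with the largest average.

**Proposition 1** In the model of Section 2, let $W=\lceil e^{C_3\Delta}\rceil$, with $C_3$ a sufficiently large constant. The search selects $x_*$ whp, using $\exp\big(O(\sqrt{\log N\log\log N})\big)=M^{o(1)}$ replications.

*Proof.* The budget is $O(WL^7)$. Given a field with $\max|\mu|\le3L$, sub-Gaussian tail bounds show that whp every score is accurate to within one, and every final average is accurate to within $L^{-2}/3$.

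By Lemmas 3(b) and 4(a), the cell containing $x_*$ has $A_r(z)\ge2\log(N/r)-C\Delta$ at every level. A cell that scores at least as well must satisfy this inequality with the right side reduced by two. A Chernoff bound with parameter $2$ shows that the expected number of such cells is $O(e^{2C\Delta})$ per level. For large $C_3$, whp there are fewer than $W$ at every level, so $x_*$ survives to the end.

It remains to show that the best value exceeds all others by $L^{-2}$ whp. Condition on the values other than $\mu_x$, and let $h$ be their maximum over $V\setminus\{x\}$. If they are bounded by $3L$ in absolute value, the conditional hazard rate of $\mu_x$ on $[h,h+1]$ is at most $CL$. Thus the conditional probability of $h<\mu_x<h+L^{-2}$ is at most $C/L$ times that of $\mu_x>h$. Taking expectations and summing over $x$ bounds the probability of a smaller gap by $C/L+o(1)$. □

## 5 CONCLUSION

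On the critical planar GMRF, with known parameters and Gaussian noise of common variance, classic EI and both CEI procedures simulate $M^{0.4185\ldots+o(1)}$ distinct alternatives before reaching the best one. A budget of $M^{o(1)}$ replications suffices for a different procedure. For correct selection on large lattices, this gives a negative answer to the question of Chen and Ryzhov (2017): the optimality of CEI under independent beliefs does not carry over to this Gaussian Markov model. Accounting for uncertainty about the leader improves the limiting allocation, but it leaves the search exponent unchanged.

The results are asymptotic, and our proofs do not give useful numerical bounds for lattices of practical size. They concern the exact optimum, so CEI might reach a nearly optimal value much sooner. We have also not treated estimated parameters, other neighbor weights, or higher dimensions. A further question is whether some tuning-free improvement criterion, perhaps one that values regions as well as individual sites, achieves a subpolynomial budget in this model.
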